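\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ssol}{s_{\mathrm{sol}}}
\newcommand{\sop}{s_{\mathrm{op}}}
\newcommand{\sw}{s_{\mathrm{w}}}
\newcommand{\saff}{s_{\mathrm{aff}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
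\DeclareMathOperator{\tail}{tail}

\title{A Converse Theorem for Reduced--Basis Approximation of Linear
Parametric PDEs with Independently Varying Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced-basis methods and operator networks with a fixed trunk are efficient only when the solution manifold has small Kolmogorov widths. Known theorems deduce this from a good affine approximation of the coefficients. We prove a converse for problems whose data vary independently of the parameter. For any uniformly invertible family of linear operators $L(k)$ between Hilbert spaces, the worst algebraic decay exponent of the widths of $\{L(k)^{-1}y\}_k$ over all data $y$ equals that of the explicit sets $\{L(k)v\}_k$ over all $v$, provided that one of the two exceeds $1/2$. The common value is attained by Baire-generic data. No continuity or compactness in the parameter is assumed. We apply this to symmetric coercive elliptic problems whose lower-order coefficients have superalgebraically decaying widths. Above the same threshold, the exponent of the solutions equals the worst exponent of the diffusion coefficients in weighted $L^2$ spaces, and empirical interpolation loses at most half an order against it. If the coefficient is also uniformly H\"older in space, or in finitely many parameters, this exponent is exactly that of the best affine approximation in $L^\infty$. One-dimensional diffusion problems show that the threshold cannot be lowered. The main tool is a Wiener-type inversion theorem for the singular values of snapshot matrices.
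\end{abstract}

\section{Introduction}

Design, control and uncertainty quantification require the solution of one PDE for many coefficients, loads and boundary values. Reduced-basis (RB) methods \cite{HRS} lower the cost by approximating all these solutions from one space of small dimension $N$. They rest on two hypotheses. First, the solution manifold must have rapidly decaying Kolmogorov widths; a Greedy selection of snapshots then inherits any algebraic rate \cite{Binev,DPW}. Second, the operator must be close to a short affine sum $\sum_{q\le Q}\Theta_q(k)L_q$, often computed by the empirical interpolation method (EIM) \cite{EIM}, so that the reduced system can be assembled quickly.

The first hypothesis also governs operator learning. The output of a DeepONet \cite{DeepONet,PODDeepONet} lies in the span of its trunk, so its uniform error is at least the Kolmogorov width, whatever the branch network does; see \cite{LMK} for mean-square bounds of this kind. Wang and Lin \cite{WL} recently proposed RB--DeepONet, which uses a Greedy basis as trunk and lets the boundary and source data vary independently of the parameter. They list a reduced space and an affine or EIM surrogate as separate requirements. Their setting raises a basic question: which parametric operators have small reduced spaces for \emph{all} data, and at what rate?

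Existing general results give sufficient conditions. Finite affine expansions yield stretched exponential decay \cite{OR,BC}, and summable infinite expansions yield algebraic decay \cite{CDS}. Cohen and DeVore \cite{CD} showed that if a compact set of diffusion coefficients has $L^\infty$ widths $O(n^{-s})$ with $s>1$, then the solution manifold has widths $O(n^{-t})$ for all $t<s-1$. Li and Zhang \cite{LZ} improved this to all $t<s$, for every $s>0$, and showed that $t=s$ can fail for general holomorphic maps. These theorems do not say whether a given problem is more reducible than its coefficients suggest. Applied to operator inversion, they compare $\{L(k)\}$ with $\{L(k)^{-1}\}$ in the operator norm, whereas a solution manifold describes the inverse on a single datum. Lower bounds are known for particular problems, notably the barrier $n^{-1/2}$ for transport \cite{OR}. We are not aware of an earlier condition that is both necessary and sufficient.

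We give such a condition for algebraic rates faster than $n^{-1/2}$. Call the supremum of the $t$ with $d_n(K)=O(n^{-t})$ the \emph{exponent} of a set $K$. Let $\ssol$ be the infimum of the exponents of the solution manifolds over all data in the natural energy spaces. The contributions are as follows.
\begin{itemize}
\item \textbf{Inversion theorem.} For uniformly invertible linear operators $L(k)$ between Hilbert spaces, $\ssol$ equals the infimum over $v$ of the exponents of $\{L(k)v\}_k$, as soon as either number exceeds $1/2$ (Theorem~\ref{thm:rate}). In terms of $\ell^p$ summability of snapshot singular values, $0<p<1$, the equivalence holds with the same $p$ on both sides (Theorem~\ref{thm:inv}).
\item \textbf{Independently varying data.} If $\ssol>1/2$ and the data range over a bounded set of exponent $r$, a common trunk attains the exponent $\min\{\ssol,r\}$. This is optimal for generic translates of the data set (Theorem~\ref{thm:rate}).
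\item \textbf{Necessity of affine approximation.} Consider symmetric coercive elliptic problems whose lower-order coefficients have superalgebraically decaying widths. Above $1/2$, the number $\ssol$ equals the worst exponent of the diffusion coefficients in weighted $L^2$ spaces, and the best EIM iterate converges with exponent at least $\ssol-1/2$. Under a H\"older condition in space or in finitely many parameters, $\ssol$ equals their $L^\infty$ exponent (Theorem~\ref{thm:main}). In this range, the exponent of Li and Zhang is therefore optimal for \emph{every} such family.
\item \textbf{Sharpness.} The threshold $1/2$ cannot be lowered in either identity. Without the H\"older condition, the solutions can be more reducible than the coefficients in $L^\infty$ by exactly half an order (Section~\ref{sec:examples}).
\end{itemize}

Several tools come from earlier work. For multiplication operators, our quasi-norm is the Schur multiplier norm on the Schatten class $S_p$ \cite{AP}, and Lemma~\ref{lem:product} adapts the usual reduction of that norm to rank-one matrices. Inversion by localization goes back to Wiener's lemma; see \cite{GPT} for other quasi-Banach versions. Determinant bounds for Greedy methods appear in \cite{DPW} and, for pivoted elimination, in \cite{Gilles}. Ullrich \cite{Ullrich} bounds entrywise low-rank errors by Hilbert numbers, which are worst-case weighted singular values. The main new steps are Lemmas~\ref{lem:tails} and~\ref{lem:local}, which derive the uniformity needed for localization from information on one vector at a time.

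Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:framework} introduces snapshot norms and relates them to trunk size. Section~\ref{sec:analysis} proves the main theorems, Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conclusions} discusses limitations.

\section{Problem Setting}\label{sec:setting}

\subsection{Parametric PDEs}

Let $\D$ be an arbitrary nonempty parameter set, and let $X,Y$ be real Hilbert spaces. For $k\in\D$ and a datum $y\in Y$, we consider the equation $L(k)u=y$.

\begin{assumption}\label{ass:wp}
Each $L(k):X\to Y$ is a linear isomorphism, and there is $\Lambda<\infty$ with $\|L(k)\|\le\Lambda$ and $\|L(k)^{-1}\|\le\Lambda$ for all $k\in\D$.
\end{assumption}

For $F\subset Y$, the solution manifold is
\[
\M(F):=\{L(k)^{-1}y:\ k\in\D,\ y\in F\},\qquad \M(y):=\M(\{y\}).
\]
The Kolmogorov widths and the exponent of a nonempty bounded set $K$ in a normed space are
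\[
d_n(K):=\inf_{\dim E\le n}\ \sup_{x\in K}\dist(x,E),\qquad
s(K):=\sup\{t\ge0:\ d_n(K)=O(n^{-t})\}\in[0,\infty].
\]
A subscript indicates the space when needed.

The main application is the elliptic problem of \cite{WL}. Let $\Omega\subset\R^d$ be a bounded Lipschitz domain with Dirichlet, Neumann and Robin boundary parts $\Gamma_D,\Gamma_N,\Gamma_R$. Let $V=H^1(\Omega)$ with its standard norm, let $\gamma_D$ be the trace on $\Gamma_D$, and put $V_0=\ker\gamma_D$. Equip $G_D=\gamma_DV$ with the quotient norm. Define
\[
a(u,v;k):=\int_\Omega A(x;k)\nabla u\cdot\nabla v+\int_\Omega c_0(x;k)\,uv+\int_{\Gamma_R}\beta(x;k)\,uv
\]
and
\begin{equation}\label{eq:elliptic}
X=V,\qquad Y=V_0'\times G_D,\qquad L(k)u:=\big(a(u,\cdot\,;k),\ \gamma_Du\big).
\end{equation}
The first component of a datum collects the source and the Neumann and Robin data. The second is the Dirichlet datum. We write $A(k)=A(\cdot\,;k)$ and $A(\D)=\{A(k):k\in\D\}$, and similarly for other families.

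\begin{assumption}\label{ass:ell}
(i) The matrix $A$ is symmetric. The coefficients $A,c_0,\beta$ are bounded in $L^\infty$, and $a$ is coercive on $V_0$, uniformly in $k$.
(ii) The sets $c_0(\D)$ and $\beta(\D)$ have exponent $\infty$ in $L^\infty(\Omega)$ and $L^\infty(\Gamma_R)$, respectively.
\end{assumption}

Part (i) implies Assumption~\ref{ass:wp}, by lifting and the Lax--Milgram theorem. Part (ii) holds, for instance, if $c_0$ and $\beta$ range over finite-dimensional spaces. The next assumption is used only where it is named.

\begin{assumption}\label{ass:holder}
For some $\theta\in(0,1]$, either $A(\D)$ is bounded in $C^{0,\theta}(\overline\Omega)$, or $\D$ is a bounded subset of a Euclidean space and $k\mapsto A(k)$ is $\theta$-H\"older into $L^\infty$.
\end{assumption}

\subsection{Approximation exponents}

In the abstract setting, define
\[
\ssol:=\inf_{y\in Y}s(\M(y)),\qquad \sop:=\inf_{v\in X}s\big(L(\D)v\big).
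\]
The reduced spaces and the constants implicit in $\ssol$ may depend on the datum. The definition of $\sop$ involves no solution of the equation.

In the elliptic setting, we regard a matrix field as a scalar function on $\widetilde\Omega:=\Omega\times\{1,\dots,d\}^2$ and define
\[
\saff:=s\big(A(\D)\big)_{L^\infty(\widetilde\Omega)},\qquad
\sw:=\inf_\rho\ s\big(A(\D)\big)_{L^2(\rho)},
\]
where $\rho$ runs over all probability densities on $\widetilde\Omega$. Thus $\saff$ is the exponent of the best uniform approximations $A(x;k)\approx\sum_{q\le Q}\Theta_q(k)A_q(x)$, and $\saff\le\sw$. A property holds for \emph{generic} elements of a Hilbert space if it holds outside a meagre set.

\section{Snapshot-norm framework}\label{sec:framework}

Throughout the paper, $p$ and $\alpha$ are linked by
\[
0<p\le1,\qquad \alpha=\frac1p-\frac12 .
\]
In particular, $p<1$ means $\alpha>1/2$. For a finite-rank operator $S$ between real or complex Hilbert spaces, with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put
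\[
\|S\|_p^p:=\sum_j\sigma_j^p,\qquad
\tail_n(S):=\sum_{j>n}\sigma_j^p=\min_{\rank R\le n}\|S-R\|_p^p .
\]
We write $\|S\|$ for the operator norm and $\|S\|_2$ for the Hilbert--Schmidt norm. The $p$-triangle inequality \cite{McCarthy,Rotfeld} and its consequence for tails are
\begin{equation}\label{eq:triangle}
\|S+T\|_p^p\le\|S\|_p^p+\|T\|_p^p,\qquad
\tail_{n+m}(S+T)\le\tail_n(S)+\tail_m(T).
\end{equation}
If $\rank S\le n$, the arithmetic--geometric mean inequality and H\"older's inequality give
\begin{equation}\label{eq:amgm}
n^{1/p}(\sigma_1\cdots\sigma_n)^{1/n}\le\|S\|_p\le n^{\alpha}\|S\|_2 .
\end{equation}

\subsection{RB trunk construction}

\begin{definition}
Let $K$ be a nonempty bounded subset of a Hilbert space $H$. A \emph{snapshot matrix} of $K$ is an operator $S:\R^m\to H$ with columns $w_1x_1,\dots,w_mx_m$, where $m$ is arbitrary, $x_i\in K$, and the real weights satisfy $\sum_iw_i^2\le1$. The \emph{snapshot norm} $|K|_p$ is the supremum of $\|S\|_p$ over all snapshot matrices of $K$.
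\end{definition}

Thus $|K|_p$ bounds the $\ell^p$ norm of the singular values of a proper orthogonal decomposition, however the snapshots are sampled. From \eqref{eq:triangle} and \eqref{eq:amgm}, for bounded linear $T$,
\begin{equation}\label{eq:rules}
\begin{gathered}
|TK|_p\le\|T\|\,|K|_p,\qquad
\max\big\{|K\pm K'|_p^p,\ |K\cup K'|_p^p\big\}\le|K|_p^p+|K'|_p^p,\\
|K|_p\le(\dim\spn K)^{\alpha}\sup_{x\in K}\|x\| .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:widths}
For all $N\ge0$,
\[
d_N(K)\le|K|_p\,(N+1)^{-\alpha},\qquad
|K|_p^p\le2\sum_{n\ge0}(n+1)^{-p/2}d_n(K)^p .
\]
In particular, $s(K)>\alpha$ implies $|K|_p<\infty$, which implies $s(K)\ge\alpha$.
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1)$. Select $x_1,\dots,x_{N+1}\in K$ greedily, so that
\[
h_i:=\dist\big(x_i,\spn\{x_1,\dots,x_{i-1}\}\big)\ge\gamma\,d_N(K).
\]
Let $S$ have columns $x_i/\sqrt{N+1}$. By Gram--Schmidt, the product of its $N+1$ singular values is $\prod_i(h_i/\sqrt{N+1})$. Hence \eqref{eq:amgm} gives $(N+1)^\alpha\gamma\,d_N(K)\le|K|_p$. Letting $\gamma\to1$ proves the first bound.

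For any snapshot matrix $S$ and any orthogonal projection $P$ of rank at most $n$,
\[
\sum_{j>n}\sigma_j^2\le\|(I-P)S\|_2^2\le\sup_{x\in K}\|x-Px\|^2 .
\]
Thus $(n+1)\sigma_{2n+1}^2\le d_n(K)^2$. The second bound follows from $\|S\|_p^p\le2\sum_{n\ge0}\sigma_{2n+1}^p$. The series converges when $s(K)>\alpha$, because $p/2+p\alpha=1$.
\end{proof}

\subsection{Extension to independent boundary and source data}

By a \emph{family} we mean a uniformly bounded collection of linear operators $B(k):X\to Y$, $k\in\D$, between real Hilbert spaces. Write $B(\D)K=\{B(k)x:k\in\D,\ x\in K\}$ and
\[
[B]_p:=\sup_{\|v\|\le1}|B(\D)v|_p,\qquad s(B):=\inf_{v\in X}s\big(B(\D)v\big).
\]
Then $\sop=s(L)$ and $\ssol=s(L^{-1})$. By \eqref{eq:rules}, $[\,\cdot\,]_p^p$ is subadditive, $[TBJ]_p\le\|T\|\,[B]_p\|J\|$ for fixed operators $T,J$, and $[B]_p$ is finite for a constant family.

\begin{lemma}\label{lem:baire}
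Let $B$ be a family.
\begin{enumerate}
\item[(a)] $s(B)>\alpha$ implies $[B]_p<\infty$, which implies $s(B)\ge\alpha$.
\item[(b)] For generic $v$, we have $s(B(\D)v)\le\max\{s(B),1/2\}$.
\item[(c)] The supremum defining $[B]_p$ may be restricted to any dense subspace of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Phi(v)=|B(\D)v|_p^p$ is subadditive and satisfies $\Phi(\lambda v)=|\lambda|^p\Phi(v)$. It is a supremum of continuous functions, hence lower semicontinuous. This gives (c).

If one of the closed sets $\{\Phi\le m\}$ contains a ball, then $\Phi\le2m$ on a ball about the origin, and $[B]_p<\infty$. So $[B]_p=\infty$ implies that $\{\Phi<\infty\}$ is meagre. By Lemma~\ref{lem:widths}, this set contains $\{v:s(B(\D)v)>\alpha\}$. Baire's theorem gives the first implication in (a), and Lemma~\ref{lem:widths} gives the second. For (b), note that $[B]_p=\infty$ for each rational $\alpha>\max\{s(B),1/2\}$, and take the union of the corresponding meagre sets.
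\end{proof}

The next lemma lets the parameter and the input vary together.

\begin{lemma}\label{lem:product}
If $[B]_p$ and $|K|_p$ are finite, then $|B(\D)K|_p\le[B]_p\,|K|_p$.
\end{lemma}

\begin{proof}
Let $S$ be a snapshot matrix with columns $w_iB(k_i)x_i$. The singular value decomposition of the matrix with columns $w_ix_i$ gives $w_ix_i=\sum_j\sigma_j\phi_j(i)v_j$, with unit vectors $\phi_j\in\R^m$ and $v_j\in X$, and with $\sum_j\sigma_j^p\le|K|_p^p$. Hence $S=\sum_j\sigma_jS_j$, where $S_j$ has columns $\phi_j(i)B(k_i)v_j$. Each $S_j$ is a snapshot matrix of $B(\D)v_j$, with weights $\phi_j$. By \eqref{eq:triangle}, $\|S\|_p^p\le[B]_p^p\sum_j\sigma_j^p$.
\end{proof}

\begin{proposition}\label{prop:data}
Let $[B]_p<\infty$.
\begin{enumerate}
\item[(a)] If $F$ lies in the unit ball of a subspace of dimension $m$, then $d_N(B(\D)F)\le[B]_p\,\big(m/(N+1)\big)^{\alpha}$.
\item[(b)] If $F$ is bounded and $d_n(F)=O(n^{-r})$ with $0<r<\alpha$, then $d_N(B(\D)F)=O(N^{-r})$.
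\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from Lemmas~\ref{lem:widths} and~\ref{lem:product} and \eqref{eq:rules}.

For (b), choose orthogonal projections $P_j$ of rank less than $2^j$, $j\ge0$, such that $\|y-P_jy\|\le C2^{-jr}$ on $F$. Since $P_0=0$,
\[
y=\sum_{j=1}^J(P_j-P_{j-1})y+(y-P_Jy).
\]
The $j$th term has norm $O(2^{-jr})$ and lies in a fixed space of dimension at most $2^{j+1}$. Fix $\vartheta\in(r/\alpha,1)$ and apply (a) to this term with $N_j=\lceil2^{j+\vartheta(J-j)}\rceil$. The sum of the resulting spaces has dimension $O(2^J)$. It approximates $B(\D)F$ with error at most
\[
C\sum_{j=1}^J2^{-jr}2^{-\vartheta\alpha(J-j)}+C2^{-Jr}=O(2^{-Jr}).\qedhere
\]
\end{proof}

\section{Convergence analysis and converse theorems}\label{sec:analysis}

We first pass from the solutions to the operator, then from the operator to its coefficient, and finally from weighted $L^2$ norms to $L^\infty$. In this section $p<1$.

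\subsection{Inversion of operator families}

The next two lemmas use the same comparison. If the conclusion fails, we combine $m$ test vectors into one and obtain a matrix with $\|\cdot\|_p^p\ge cm$. The hypothesis $[B]_p<\infty$ bounds the same quantity by $Cm^p$.

\begin{lemma}[Uniform tails]\label{lem:tails}
Let $p<1$ and $[B]_p<\infty$. Let $\tau_n(B)$ be the supremum of $\tail_n(S)$ over all $\|v\|\le1$ and all snapshot matrices $S$ of $B(\D)v$. Then $\tau_n(B)\to0$.
\end{lemma}

\begin{proof}
The sequence is nonincreasing. Suppose that $\tau_n(B)>\tau>0$ for all $n$. A list of parameters and weights defines a linear map $v\mapsto S(v)$, where $S(v)$ has columns $w_iB(k_i)v$. Starting with $n_1=1$, choose inductively such maps $S_l$ and vectors $\|v_l\|\le1$ with
\[
\tail_{2n_l}\big(S_l(v_l)\big)>\tau,
\]
and let $n_{l+1}$ be the number of columns of $S_l$. Necessarily $n_{l+1}>2n_l$.

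Fix $m$ and put $v=\sum_{l\le m}\epsilon_lv_l$, with independent uniform signs $\epsilon_l$. Let $v^{(l)}$ be obtained by reversing the $l$th sign. Since $2\epsilon_lS_l(v_l)=S_l(v)-S_l(v^{(l)})$, \eqref{eq:triangle} gives
\[
\tau\le\tail_{n_l}\big(S_l(v)\big)+\tail_{n_l}\big(S_l(v^{(l)})\big).
\]
The two terms have the same distribution, so $\mathbb E\tail_{n_l}(S_l(v))\ge\tau/2$.

Let $S=[S_1(v),\dots,S_m(v)]$ be the concatenation. Then $\sigma_j(S)\ge\sigma_j(S_l(v))$ for all $j,l$. The $l$th tail involves only the indices $n_l<j\le n_{l+1}$, and these ranges are disjoint. Hence $\mathbb E\|S\|_p^p\ge m\tau/2$. On the other hand, $S/\sqrt m$ is a snapshot matrix of $B(\D)v$, and $\mathbb E\|v\|^2\le m$. Therefore
\[
m\tau/2\le m^{p/2}[B]_p^p\ \mathbb E\|v\|^p\le m^p[B]_p^p ,
\]
which is false for large $m$.
\end{proof}

A family with $[B]_p<\infty$ need not be precompact in the operator norm; an example is the set of all contractions into a fixed line. It is, however, nearly precompact once finitely many output directions are removed.

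\begin{lemma}[Localization]\label{lem:local}
Let $p<1$, $[B]_p<\infty$ and $\eps>0$. There are a finite partition of $\D$ and a finite-rank orthogonal projection $P$ on $Y$ such that
\[
\big\|(I-P)\big(B(k)-B(k')\big)\big\|\le\eps
\]
whenever $k$ and $k'$ belong to the same piece.
\end{lemma}

\begin{proof}
Suppose not. Fix $m\in\mathbb N$ and $0<\delta\le\eps/2$. For $n=1,\dots,m$ we construct parameters $k_n,k_n'$, operators $C_n$, orthonormal vectors $v_n\in X$ and orthonormal vectors $z_n\in Y$ such that $\|C_n-B(k_n)+B(k_n')\|\le\delta$ and
\begin{equation}\label{eq:triang}
C_nv_j=0\quad(j<n),\qquad
\langle C_iv_j,z_n\rangle=0\quad(i,j<n),\qquad
\langle C_nv_n,z_n\rangle\ge\eps/2 .
\end{equation}

At step $n$, let $\Pi$ be the orthogonal projection onto $\spn\{v_j:j<n\}$, and let $P$ be the one onto $\spn\{z_j,\ C_iv_j:\ i,j<n\}$. Each set $B(\D)v_j$ is bounded and its widths tend to zero, so it is totally bounded. Hence $\D$ has a finite partition such that $\|(B(k)-B(k'))\Pi\|\le\delta$ within each piece. The conclusion of the lemma fails for this partition and this $P$. So some piece contains $k_n,k_n'$ with $\|(I-P)(B(k_n)-B(k_n'))\|>\eps$. Put
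\[
C_n:=\big(B(k_n)-B(k_n')\big)(I-\Pi).
\]
Then $\|(I-P)C_n(I-\Pi)\|>\eps/2$. We can therefore choose unit vectors $v_n\perp\ran\Pi$ and $z_n\perp\ran P$ that satisfy \eqref{eq:triang}.

For $\zeta\in\mathbb C$, define the $m\times m$ matrix
\[
G(\zeta)_{ln}:=\sum_{j=1}^m\zeta^j\langle C_nv_j,z_l\rangle .
\]
By the first condition in \eqref{eq:triang}, column $n$ is divisible by $\zeta^n$. After these divisions, the value at $\zeta=0$ is the matrix $(\langle C_nv_n,z_l\rangle)_{l,n}$. It is triangular by the second condition, and its diagonal entries are at least $\eps/2$ by the third. The maximum principle gives $\zeta$ with $|\zeta|=1$ and $|\det G(\zeta)|\ge(\eps/2)^m$. By \eqref{eq:amgm},
\[
\|G(\zeta)\|_p^p\ge m(\eps/2)^p .
\]

The real and imaginary parts of $G(\zeta)$ both have the form $(\langle C_nv,z_l\rangle)_{l,n}$ with $v\in X$ and $\|v\|\le\sqrt m$. The matrices with columns $B(k_n)v$ and $B(k_n')v$ each have $\|\cdot\|_p\le m[B]_p$. The matrix with columns $C_nv$ is their difference, up to $m$ columns of norm at most $\delta\sqrt m$. Since the $z_l$ are orthonormal, \eqref{eq:triangle} yields
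\[
m(\eps/2)^p\le4m^p[B]_p^p+2m^{1+p/2}\delta^p .
\]
This holds for all $m$ and $\delta$. Letting $\delta\to0$ and then $m\to\infty$ gives a contradiction.
\end{proof}

\begin{theorem}[Inversion]\label{thm:inv}
Under Assumption~\ref{ass:wp}, for every $0<p<1$,
\[
[L]_p<\infty\quad\Longleftrightarrow\quad[L^{-1}]_p<\infty .
\]
\end{theorem}

\begin{proof}
The assumption is symmetric in $L$ and $L^{-1}$, so it suffices to treat $[L]_p<\infty$. By Lemma~\ref{lem:tails}, choose $n$ and then $\eps>0$ such that
\[
\Lambda^p\big(\tau_n(L)+(n+1)\eps^p\big)\le\tfrac12 .
\]
Apply Lemma~\ref{lem:local} to $L$ and $\eps$. Fix a piece $\D'$ of the partition and a point $k'\in\D'$, and put
\[
B(k):=(I-P)\big(L(k)-L(k')\big),\qquad k\in\D' .
\]
Let $S$ be a snapshot matrix of $B(\D')v$ with $\|v\|\le1$. Then $\|S\|\le\|S\|_2\le\eps$. Also $S=(I-P)(S_1-S_0)$, where $S_1$ is a snapshot matrix of $L(\D)v$ and $\rank S_0\le1$. So $\tail_{n+1}(S)\le\tau_n(L)$, and
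\begin{equation}\label{eq:small}
\Lambda^p[B]_p^p\le\tfrac12 .
\end{equation}

Fix $\|y\|\le1$, and let $Z$ be the ball of radius $1+2\Lambda^2$ in $\spn\{y\}+\ran P$. For $k\in\D'$, the solution $u=L(k)^{-1}y$ satisfies
\[
L(k')u=\big[y-P\big(L(k)-L(k')\big)u\big]-B(k)u ,
\]
and the bracket belongs to $Z$. Every finite set $K$ of such solutions therefore satisfies $K\subset L(k')^{-1}\big(Z-B(\D')K\big)$. By \eqref{eq:rules}, Lemma~\ref{lem:product} and \eqref{eq:small},
\[
|K|_p^p\le\Lambda^p|Z|_p^p+\tfrac12|K|_p^p .
\]
Since $K$ is finite, $|K|_p$ is finite, and we obtain
\[
|K|_p\le2^{1/p}\Lambda(1+2\Lambda^2)(1+\rank P)^{\alpha}.
\]
This bound does not depend on $K$ or $y$. Taking the supremum over $K$ and the union over the finitely many pieces proves $[L^{-1}]_p<\infty$.
\end{proof}

\begin{remark}[Mesh independence]
Let $L_h(k)=R_hL(k)J_h$ be Galerkin or Petrov--Galerkin discretizations, where $R_h,J_h$ are contractions and $\|L_h(k)^{-1}\|\le\Lambda$. The last paragraph of the proof applies with $R_hB(k)J_h$ in place of $B(k)$ and $R_h\ran P$ in place of $\ran P$. So $[L]_p<\infty$ gives a bound for $[L_h^{-1}]_p$ that is independent of $h$.
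\end{remark}

\begin{theorem}[Optimal trunk exponent]\label{thm:rate}
Let Assumption~\ref{ass:wp} hold, and suppose that $\max\{\ssol,\sop\}>1/2$. Then
\[
\ssol=\sop,\qquad\text{and}\qquad s(\M(y))=\sop\ \text{ for generic }y\in Y .
\]
For every nonempty bounded $F\subset Y$,
\[
\min\{\sop,s(F)\}\le s(\M(F))\le s(F),
\]
and $s(\M(y+F))=\min\{\sop,s(F)\}$ for generic $y\in Y$.
\end{theorem}

\begin{proof}
Suppose that one of $\ssol,\sop$ exceeds some $\alpha>1/2$. By Lemma~\ref{lem:baire}(a) and Theorem~\ref{thm:inv}, the other is at least $\alpha$. Hence they are equal. Lemma~\ref{lem:baire}(b) gives the statement about $\M(y)$.

If $0<r<\min\{\sop,s(F)\}$, choose $\alpha$ with $\max\{r,1/2\}<\alpha<\sop$ and apply Proposition~\ref{prop:data}(b) to $L^{-1}$. This proves the lower bound. The upper bound holds because $\M(F)$ contains an isomorphic image of $F$. Finally, $s(y+F)=s(F)$, and for a fixed $y_0\in F$ the set $\M(y+F)$ contains $\M(y+y_0)$, which has exponent $\sop$ for generic $y$.
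\end{proof}

\subsection{From the operator to its coefficient}

We now consider \eqref{eq:elliptic}. We identify a bounded function with its multiplication operator on $L^2$, so that $A$ is a family on $L^2(\widetilde\Omega)$. For a unit vector $\varphi$, the map $b\mapsto b\varphi$ is an isometry from $L^2(\varphi^2)$ into $L^2(\widetilde\Omega)$. Hence $s(A)=\sw$, and $[A]_p$ is the supremum over $\rho$ of the snapshot norm of $A(\D)$ in $L^2(\rho)$. Let $L_0(k):V_0\to V_0'$ be the operator of $a(\cdot,\cdot\,;k)$ with homogeneous Dirichlet conditions.

\begin{proposition}\label{prop:coef}
Under Assumption~\ref{ass:ell}(i), $[A]_p\le C[L_0]_p\le C[L]_p$, where $C$ depends only on $d$ and $p$. If Assumption~\ref{ass:ell}(ii) also holds, then $[A]_p<\infty$ implies $[L]_p<\infty$.
\end{proposition}

\begin{proof}
The family $L_0$ is a composition of $L$ with fixed contractions, so $[L_0]_p\le[L]_p$. Fix a unit vector $\xi\in\R^d$ and put $b(k)=\xi\cdot A(k)\xi$. For $\varphi\in C_c^\infty(\Omega)$, define
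\[
J_\lambda\varphi:=\sqrt2\,\lambda^{-1}\varphi(x)\sin(\lambda\,\xi\cdot x)\in V_0 .
\]
Its gradient is $\sqrt2\,\varphi\,\xi\cos(\lambda\,\xi\cdot x)+O(\lambda^{-1})$. By the Riemann--Lebesgue lemma, for $\varphi,\psi\in C_c^\infty(\Omega)$ and each fixed $k$,
\[
(J_\lambda\varphi,J_\lambda\psi)_V\to\int_\Omega\varphi\psi,\qquad
a(J_\lambda\varphi,J_\lambda\psi;k)\to\int_\Omega b(k)\varphi\psi\qquad(\lambda\to\infty).
\]
Let $(\psi_l)$ be an orthonormal basis of $L^2(\Omega)$ contained in $C_c^\infty(\Omega)$. For fixed $r$, the norm of the map $V_0'\ni f\mapsto(f(J_\lambda\psi_l))_{l\le r}\in\R^r$ tends to $1$. Apply this map to the snapshot matrix with columns $w_iL_0(k_i)J_\lambda\varphi$ and let $\lambda\to\infty$. We obtain
\[
\Big\|\Big(w_i\int_\Omega b(k_i)\varphi\psi_l\Big)_{l\le r,\,i}\Big\|_p\le[L_0]_p\|\varphi\|_{L^2}.
\]
Letting $r\to\infty$ and using Lemma~\ref{lem:baire}(c) gives $[b]_p\le[L_0]_p$. By symmetry of $A$, each entry $A_{ij}$ is a fixed linear combination of the functions $b$ for $\xi=e_i$, $e_j$ and, if $i\ne j$, $(e_i+e_j)/\sqrt2$. The first claim follows by subadditivity.

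Conversely, $L(k)$ is a constant operator plus finitely many terms $Tb(k)J$. Here $T,J$ are fixed bounded operators, and $b$ is an entry of $A$, or $c_0$, or $\beta$ acting on $L^2(\Gamma_R)$. Weighted $L^2$ widths do not exceed $L^\infty$ widths. So Assumption~\ref{ass:ell}(ii) and Lemma~\ref{lem:baire}(a) show that $[c_0]_p$ and $[\beta]_p$ are finite, and the second claim follows.
\end{proof}

\subsection{Affine decompositions and empirical interpolation}

Write $\langle b\rangle_E$ for the average of $b$ over a set $E\subset\widetilde\Omega$ of positive measure. Take finitely many such sets $E_i$, parameters $k_j$, and Euclidean unit vectors $w,w'$. With $\rho=\sum_iw_i^2\mathbf 1_{E_i}/|E_i|$, Jensen's inequality shows that $b\mapsto(w_i\langle b\rangle_{E_i})_i$ is a contraction from $L^2(\rho)$ to Euclidean space. Therefore
\begin{equation}\label{eq:averages}
\|\diag(w)\,G\,\diag(w')\|_p\le[A]_p,\qquad G_{ij}:=\langle A(k_j)\rangle_{E_i}.
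\end{equation}

We state EIM with averages, so that it is defined for $L^\infty$ coefficients. Fix $\gamma\in(0,1)$ and put $r_0(k)=A(k)$. Given $r_{j-1}$, let $\eps_{j-1}=\sup_k\|r_{j-1}(k)\|_{L^\infty}$. If $\eps_{j-1}=0$, stop and set all later errors to zero. Otherwise choose $k_j$ and $E_j$ with $|\langle r_{j-1}(k_j)\rangle_{E_j}|\ge\gamma\eps_{j-1}$, and set
\[
r_j(k):=r_{j-1}(k)-\frac{\langle r_{j-1}(k)\rangle_{E_j}}{\langle r_{j-1}(k_j)\rangle_{E_j}}\,r_{j-1}(k_j).
\]
Then $A(k)-r_j(k)\in\spn\{A(k_1),\dots,A(k_j)\}$ is an affine approximation with $j$ terms. For continuous coefficients one may use point values instead, since \eqref{eq:averages} passes to the limit.

\begin{proposition}\label{prop:eim}
For all $Q\ge1$,
\[
d_{Q-1}(A(\D))_{L^\infty}\le\min_{0\le j<Q}\eps_j\le\gamma^{-1}[A]_p\,Q^{1/2-\alpha}.
\]
\end{proposition}

\begin{proof}
We use the determinant argument of \cite{Gilles}. We may assume that $Q$ steps are performed. The recursion is Gaussian elimination on the $Q\times Q$ matrix $G$ in \eqref{eq:averages}. Its determinant is the product of the pivots, so $|\det G|^{1/Q}\ge\gamma\min_{j<Q}\eps_j$. With constant weights, \eqref{eq:averages} gives $\|G\|_p\le Q[A]_p$. By \eqref{eq:amgm}, $|\det G|^{1/Q}\le Q^{1-1/p}[A]_p$.
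\end{proof}

Under Assumption~\ref{ass:holder}, the best affine approximation recovers the missing half order. We use the following Kashin-type estimate of Carl and Pajor \cite{CP}, in its dual form. There is an absolute constant $C$ such that, for every operator $T$ from a Hilbert space $H$ to $\ell_\infty^M$ and every $n\ge1$,
\begin{equation}\label{eq:CP}
d_n\big(\{Tx:\|x\|_H\le1\}\big)_{\ell_\infty^M}\le C\|T\|\sqrt{\log(1+M)/n}.
\end{equation}

\begin{lemma}\label{lem:kashin}
Let $p<1$ and $M\ge2$. Let $G$ be a real matrix with at most $M$ rows or at most $M$ columns. Suppose that $\|\diag(w)G\diag(w')\|_p\le1$ for all unit vectors $w,w'$. For every $n=2^l$ there is a matrix $G'$ with
\[
\rank G'\le2n(1+\log_2M),\qquad \max_{i,j}|G_{ij}-G'_{ij}|\le C_p\,n^{-\alpha}\sqrt{\log M}.
\]
\end{lemma}

\begin{proof}
By transposition, assume that there are at most $M$ rows. Let $J$ be a nonempty set of rows, with the normalized counting measure, and let $K\subset L^2(J)$ consist of the restricted columns. Merging repeated columns of a snapshot matrix $S$ does not change $SS^*$, so the hypothesis gives $|K|_p\le1$.

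By Lemma~\ref{lem:widths}, sums of optimal spaces form nested spaces $U_j$, $j\ge l$, with $\dim U_l\le n$, $\dim U_j\le2^{j+1}$, and $\dist(b,U_j)\le2^{-j\alpha}$ for $b\in K$. They contain $K$ for large $j$. Let $P_j$ be the orthogonal projection onto $U_j$ and put $\Delta_j=P_{j+1}-P_j$. Then $\|\Delta_jb\|\le2^{-j\alpha}$ on $K$.

Fix $t\in(1/2,\alpha)$, and give $H=\bigoplus_{j\ge l}\ran\Delta_j$ the norm $\|h\|_H^2=\sum_j2^{2jt}\|\Delta_jh\|^2$. Then $\|b-P_lb\|_H\le Cn^{t-\alpha}$ for $b\in K$. Let $\kappa_j$ be the sum of the squares of an $L^2(J)$-orthonormal basis of $\ran\Delta_j$, and put $\kappa=\sum_{j\ge l}2^{-2jt}\kappa_j$. By the Cauchy--Schwarz inequality,
\[
|h(i)|^2\le\kappa(i)\,\|h\|_H^2\qquad(h\in H,\ i\in J).
\]
The mean of $\kappa$ over $J$ is at most $\sum_{j\ge l}2^{-2jt}2^{j+2}\le Cn^{1-2t}$. So $\kappa\le2Cn^{1-2t}$ on a set $J'\subset J$ with $|J'|\ge|J|/2$.

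Apply \eqref{eq:CP} to the restriction $H\to\ell_\infty(J')$, whose norm is $O(n^{1/2-t})$, and add the restriction of $U_l$ to the resulting space. We obtain a space of dimension at most $2n$ that approximates all columns uniformly on $J'$ with error
\[
Cn^{t-\alpha}\,n^{1/2-t}\sqrt{(\log M)/n}=Cn^{-\alpha}\sqrt{\log M}.
\]
Start with all rows and repeat on $J\setminus J'$. The rows are exhausted after at most $1+\log_2M$ rounds. The direct sum of the spaces provides $G'$.
\end{proof}

\begin{proposition}\label{prop:holder}
Let Assumption~\ref{ass:holder} hold, and let $[A]_p<\infty$ with $p<1$. Then $\saff\ge\alpha$.
\end{proposition}

\begin{proof}
Let $n=2^l\ge2$ and $\eps=n^{-\alpha}$. We choose a finite partition $(E_i)$ of $\widetilde\Omega$, up to a null set, and finitely many parameters $k_j$, such that every $A(k)$ is within $C\eps$ in $L^\infty$ of one of the step functions $\sum_i\langle A(k_j)\rangle_{E_i}\mathbf 1_{E_i}$.

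In the first case of Assumption~\ref{ass:holder}, take a grid of mesh size $\eps^{1/\theta}$ on each copy of $\Omega$, and then a finite $\eps$-net of the bounded set of vectors of cell averages. In the second case, take an $\eps^{1/\theta}$-net $(k_j)$ of $\D$ of minimal size, and then a partition on whose cells each $A(k_j)$ oscillates by at most $\eps$.

For the matrix $G$ in \eqref{eq:averages}, the number of rows in the first case, and of columns in the second, is polynomial in $n$. Lemma~\ref{lem:kashin} gives a space of step functions of dimension $O(n\log n)$ that approximates $A(\D)$ in $L^\infty$ with error $O(n^{-\alpha}\sqrt{\log n})$.
\end{proof}

\subsection{Main theorem and comparison}

\begin{theorem}[Characterization for elliptic problems]\label{thm:main}
Let Assumption~\ref{ass:ell} hold. For each $0<p<1$, we have $|\M(y)|_p<\infty$ for all data $y$ if and only if $[A]_p<\infty$. Suppose moreover that at least one of $\ssol,\sw,\saff$ exceeds $1/2$. Then:
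\begin{enumerate}
\item[(a)] $\ssol=\sop=\sw$, and $s(\M(y))=\sw$ for generic $y\in V_0'\times G_D$.
\item[(b)] $\saff\le\ssol\le\saff+1/2$, and the EIM errors satisfy $\min_{j<Q}\eps_j=O(Q^{-t})$ for every $t<\ssol-1/2$.
\item[(c)] If Assumption~\ref{ass:holder} also holds, then $\ssol=\saff$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:inv} and Proposition~\ref{prop:coef}, the quantities $[L^{-1}]_p$, $[L]_p$ and $[A]_p$ are finite for the same $p<1$. The Baire argument in Lemma~\ref{lem:baire} shows that $[L^{-1}]_p$ is finite exactly when all $|\M(y)|_p$ are. This proves the first assertion.

Since $\saff\le\sw$, one of $\ssol,\sw$ exceeds $1/2$. Lemma~\ref{lem:baire} now gives (a). For $1/2<\alpha<\ssol$ we have $[A]_p<\infty$. Letting $\alpha\uparrow\ssol$ in Propositions~\ref{prop:eim} and~\ref{prop:holder} gives (b) and (c).
\end{proof}

For the converse alone, square-integrable sources suffice if the error is measured relative to their dual norm. The lower-order coefficients then need no approximability.

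\begin{corollary}\label{cor:converse}
Let Assumption~\ref{ass:ell}(i) hold and let $t>1/2$. Suppose that
\[
d_N\big(\M((f,0))\big)\le CN^{-t}\|f\|_{V_0'}\qquad\text{for all }f\in L^2(\Omega),\ N\ge1 .
\]
Then $\sw\ge t$ and $\saff\ge t-1/2$. In particular, $A(\D)$ is precompact in $L^\infty$. Under Assumption~\ref{ass:holder}, $\saff\ge t$.
\end{corollary}

\begin{proof}
Let $1/2<\alpha<t$. Since $L^2(\Omega)$ is dense in $V_0'$, Lemmas~\ref{lem:widths} and~\ref{lem:baire}(c) give $[L_0^{-1}]_p<\infty$. Theorem~\ref{thm:inv}, applied to $L_0$, and Proposition~\ref{prop:coef} give $[A]_p<\infty$. Now use Lemma~\ref{lem:baire}(a) and Propositions~\ref{prop:eim} and~\ref{prop:holder}.
\end{proof}

Table~\ref{tab:compare} places Theorem~\ref{thm:main} next to the earlier bounds.

\begin{table}[htbp]
\centering\small
\caption{Width exponents for diffusion problems with fixed lower-order coefficients.}\label{tab:compare}
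\begin{tabular}{lll}
\toprule
Result & Hypothesis & Conclusion\\
\midrule
Cohen--DeVore \cite{CD} & $\saff>1$ & $\ssol\ge\saff-1$\\
Li--Zhang \cite{LZ} & $\saff>0$ & $\ssol\ge\saff$\\
Theorem~\ref{thm:main}(a,b) & $\max\{\ssol,\sw\}>1/2$ & $\ssol=\sw\le\saff+1/2$\\
Theorem~\ref{thm:main}(c) & $\max\{\ssol,\saff\}>1/2$ and Assumption~\ref{ass:holder} & $\ssol=\saff$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Consequences for RB--DeepONet]
The method of \cite{WL} approximates the solution minus a fixed linear lifting of its Dirichlet trace. This is a bounded linear image of the solution, so our upper bounds apply to it. By Proposition~\ref{prop:data}(a), with $r_f$ source modes and $r_g$ boundary modes, a trunk of size
\[
N\le C_\alpha\,(r_f+r_g)\,\eps^{-1/\alpha},\qquad 1/2<\alpha<\sw,
\]
has error at most $\eps\|y\|$ for all parameters and all data $y$ in the span of the modes. The constant does not depend on the modes. Weak Greedy selection over the solution set preserves algebraic rates \cite{Binev}. The Galerkin solution, which is the target of the residual loss in \cite{WL}, is quasi-optimal by C\'ea's lemma. Conversely, under the hypotheses of Theorem~\ref{thm:main} and for generic data, no choice of trunk and branch has a uniform energy error that decays in $N$ with an exponent above $\sw$.

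The third example of \cite{WL} has an inclusion of variable radius. In physical coordinates its coefficients are not precompact in $L^\infty$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:baire}(b), the exponent of a fixed trunk is then at most $1/2$ for generic data. The pull-back to a reference domain used there avoids this obstruction.
\end{remark}

\section{Examples}\label{sec:examples}

All examples have $\Omega=(0,1)$, $\Gamma_D=\{0\}$, $\Gamma_N=\{1\}$ and $c_0=0$. Every load has the form $v\mapsto\int\varphi v'$ with $\varphi\in L^2(0,1)$, and the solution satisfies $u'=\varphi/A(k)$. Since $u(0)$ is prescribed,
\begin{equation}\label{eq:1d}
\ssol\text{ for the coefficient }A\quad\text{equals}\quad\sw\text{ for the coefficient }1/A .
\end{equation}

\subsection{Example 1: Failure of inversion at the threshold}

The first example is analogous to the Wiener--Pitt phenomenon for measures \cite{WP}.

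\begin{proposition}
For each $0<\eta<1/4$ there is a uniformly elliptic family with $\sw=1/2$ and $\ssol<2\eta$, and another with $\ssol=1/2$ and $\sw<2\eta$. Theorem~\ref{thm:inv} is false for $p=1$.
\end{proposition}

\begin{proof}
Partition $(0,1)$ into intervals $I_m$, $m\in\{4,8,12,\dots\}$, with $|I_m|=c\,m^{-2}$. Split $I_m$ into $2^m$ equal cells labelled by $\epsilon\in\{\pm1\}^m$, and put $\xi(x)=(\epsilon/\sqrt m,0,0,\dots)\in\ell^2$ on the cell $\epsilon$. Let $\D$ be the closed unit ball of $\ell^2$, and define
\[
A(x;k):=\eta^2+\langle k,\xi(x)\rangle^2 .
\]
We have $\langle k,\xi\rangle^2=\langle k\otimes k,\xi\otimes\xi\rangle$. So every snapshot matrix of these functions in $L^2(\rho)$ is a product of two operators of Hilbert--Schmidt norm at most $1$. Hence $[A]_1\le1+\eta^2$, which gives $[L]_1<\infty$ and $\sw\ge1/2$.

Next we bound the widths of $\{1/A(k)\}$ in $L^2(0,1)$ from below. Take $k=\kappa/\sqrt m$ with $\kappa\in\{\pm1\}^m$. On the cell $\epsilon$ of $I_m$, the identity $(\eta^2+t^2)^{-1}=\eta^{-1}\int_0^\infty e^{-\eta\omega}\cos(\omega t)\,d\omega$ gives
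\[
\frac1{A}=\frac m\eta\int_0^\infty e^{-\eta m\vartheta}\,\operatorname{Re}\prod_{j=1}^m(\cos\vartheta+\mathrm i\,\kappa_j\epsilon_j\sin\vartheta)\,d\vartheta .
\]
This is a convolution kernel on the group $\{\pm1\}^m$ with its uniform probability measure. Since $m/2$ is even, each of its $b_m=\binom m{m/2}$ Walsh coefficients of degree $m/2$ has modulus
\[
\lambda_m=\frac m\eta\,2^{-m/2}\int_0^\infty e^{-\eta m\vartheta}(\sin2\vartheta)^{m/2}\,d\vartheta\ \ge\ \frac1{2\eta}\,2^{-m/2}e^{-\pi\eta m/4}.
\]
For the inequality, restrict the integral to $[\pi/4-1/m,\pi/4]$, where $(\sin2\vartheta)^{m/2}\ge(1-2/m^2)^{m/2}\ge1/2$.

The snapshot matrix with equal weights on all $\kappa$, restricted to $I_m$, thus has at least $b_m$ singular values equal to $|I_m|^{1/2}\lambda_m$. For $n=b_m/2$, the bound $\sum_{j>n}\sigma_j^2\le d_n^2$ and $b_m\ge2^m/(m+1)$ give
\[
d_n\ge\sqrt{n|I_m|}\,\lambda_m\ge c'm^{-3/2}e^{-\pi\eta m/4},\qquad n\ge\frac{2^m}{2m+2}.
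\]
Hence $\ssol\le\pi\eta/(4\ln2)<2\eta<1/2$, and $[L^{-1}]_1=\infty$. Theorem~\ref{thm:main} excludes $\sw>1/2$. By \eqref{eq:1d}, the coefficient $1/A$ gives the second family.
\end{proof}

\subsection{Example 2: A gap of half an order}

\begin{proposition}
For each $b>1$ there is a uniformly elliptic family with $\ssol=b-1/2$ and $\saff=b-1$.
\end{proposition}

\begin{proof}
Let $\chi_j$ be the Rademacher functions, let $\D=[-1,1]^{\mathbb N}$, and put
\[
A(k)=\bar A+\sum_{j\ge1}k_j\,j^{-b}\chi_j,\qquad \bar A=1+\sum_{j\ge1}j^{-b}.
\]
For $1/b<p<1$, \eqref{eq:triangle} gives $[A]_p^p\le\bar A^p+\sum_jj^{-bp}<\infty$. So $\sw\ge b-1/2>1/2$. By Theorem~\ref{thm:main}(a,b), it remains to show that $\saff\le b-1$.

The set $A(\D)-\bar A$ contains all functions $(2n)^{-b}\sum_{n<j\le2n}\pm\chi_j$. They have $L^\infty$ norm $R=n(2n)^{-b}$. By the Gilbert--Varshamov bound, at least $e^{n/8}$ sign patterns differ pairwise in at least $n/4$ places, and the corresponding functions are $R/2$-separated.

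Suppose that $d_Q(A(\D))_{L^\infty}<R/8$. After adding the constants to the approximating space, we obtain $e^{n/8}$ points that are $R/4$-separated in a ball of radius $9R/8$ and dimension at most $Q+1$. Comparing volumes gives $e^{n/8}\le10^{Q+1}$. Hence $d_Q(A(\D))_{L^\infty}\ge cQ^{1-b}$ for all $Q\ge1$.
\end{proof}

\subsection{Example 3: A H\"older family below the threshold}

Projective planes are a standard source of matrices that resist entrywise low-rank approximation; see \cite{AMY}. We use them to show that the threshold in Theorem~\ref{thm:main}(c) cannot be lowered, even with one parameter.

\begin{proposition}
For each $0<t<1/2$ there is a H\"older function $A:[0,1]^2\to[1/2,1]$ such that, with $\D=[0,1]$,
\[
\saff\le t<\frac t2+\frac14\le\ssol\le\frac12 .
\]
\end{proposition}

\begin{proof}
For $j\ge1$, let $q_j=2^j$ and $M_j=q_j^2+q_j+1$. Let $H_j$ be the $M_j\times M_j$ point--line incidence matrix of the projective plane over the field with $q_j$ elements. Split $(2^{-j},2^{1-j})$ into $M_j$ equal cells, and let $\phi_{j,i}$ be the hat function of height one on the $i$th cell. Define
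\[
b(x;k):=1+\sum_jq_j^{-t}\sum_lh_{j,l}(x)\,\phi_{j,l}(k),\qquad
h_{j,l}:=\sum_i(H_j)_{il}\,\phi_{j,i},\qquad A:=1/b .
\]
The $j$th term of $b$ is nonnegative, is bounded by $q_j^{-t}$, and has Lipschitz constant $O(q_j^{3-t})$. The terms are therefore uniformly H\"older of order $t/3$. At each point at most one is nonzero, so their sum is their supremum. Hence $b$ and $A$ are H\"older.

\emph{Lower bound for $\ssol$.} Fix a density $\rho$, a perfect square $n$, and a level $j$. Give the point $i$ the mass $\int\phi_{j,i}^2\rho$; these masses sum to at most $1$. Call a point heavy if its mass exceeds $1/n$, and light otherwise. Call a line heavy if its light points have total mass above $2/\sqrt n$.

There are fewer than $n$ heavy points. There are fewer than $\sqrt n$ heavy lines: two lines share one point, so the union of $\sqrt n$ heavy lines would have mass above $2-1/2$. The hats of the heavy points and the functions $h_{j,l}$ of the heavy lines span a space of dimension at most $2n$. It approximates every $h_{j,l}$ in $L^2(\rho)$ within $\sqrt2\,n^{-1/4}$.

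Each $b(k)-1$ equals $c\,q_j^{-t}h_{j,l}$ for some $j,l$ and $c\in[0,1]$. Take the constants, all hats on the levels with $q_j\le\sqrt n$, and the spaces just constructed on the levels with $\sqrt n<q_j\le n^{1/t}$. The total dimension is $O(n\log n)$ and the error is $O(n^{-t/2-1/4})$. By \eqref{eq:1d}, $\ssol\ge t/2+1/4$.

\emph{Upper bound for $\saff$.} Fix a level and drop its index. At pairs of cell midpoints, $A$ takes the values $1-\mu H_{il}$, where $\mu=q^{-t}/(1+q^{-t})$. Suppose that $d_Q(A(\D))_{L^\infty}<\mu/4$. Averaging the approximants over small neighbourhoods of the midpoints gives a matrix $G$ with $\rank G\le Q+1$ and $\max_{i,l}|G_{il}-H_{il}|\le1/4$.

Put $W=H-\frac{q+1}M\mathbf 1\mathbf 1^\top$. All row and column sums of $H$ equal $q+1$, and $HH^\top=qI+\mathbf 1\mathbf 1^\top$. Hence $\|W\|=\sqrt q$. In the Frobenius inner product, $\langle W,H\rangle=\frac12\sum_{i,l}|W_{il}|=(q+1)q^2$. Therefore
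\[
\tfrac12(q+1)q^2\le\langle W,G\rangle\le\|W\|\sqrt{Q+1}\,\|G\|_2\le\tfrac54M\sqrt{q(Q+1)} ,
\]
which forces $Q+1\ge q/9$. Since $\mu\ge q^{-t}/2$, it follows that $\saff\le t$. Finally, $\ssol>1/2$ would contradict Theorem~\ref{thm:main}(c).
\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

For uniformly well-posed linear problems in Hilbert spaces with arbitrary data, the solutions and the operator have the same width exponent whenever either exponent exceeds $1/2$. For the elliptic problems of Assumption~\ref{ass:ell}, this exponent is determined by the diffusion coefficient alone. Under Assumption~\ref{ass:holder}, the two usual hypotheses of reduced-basis methods, a small reduced space for every datum and a short affine expansion, are equivalent in this range and hold with the same exponent.

The results have limits. The converse needs data that range over the whole dual energy space, or estimates that are uniform on a dense subspace; a particular smooth load may have a better rate. The constant in Theorem~\ref{thm:inv} is not explicit, and the exponents do not distinguish between superalgebraic rates. We bound the size of the trunk, but not the size of the branch network or the cost of training it. Natural next questions are a characterization for fixed classes of smooth data, an effective form of the inversion theorem, and an extension to nonlinear equations.

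\end{document}
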